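# Sample Complexity of Identifying Reciprocal Networks with Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds for sparse system identification grow with the largest number of neighbors of an agent, and give little for networks with hubs. We determine what replaces this number when the couplings are reciprocal, i.e., when the state matrix is symmetric. For every graph and every signal-to-noise ratio, the number of two-step, white-input trajectories needed for exact topology recovery equals an explicit graph parameter, up to logarithmic factors. One polynomial-time estimator attains this number without knowing the graph. At constant signal-to-noise ratio, the worst forests on $n$ agents need about $\sqrt n$ trajectories, and no fixed time horizon makes the requirement subpolynomial. No input of the same total power that is planned in advance beats $\sqrt n$ with two steps. In contrast, redistributing that power adaptively reduces the requirement to $O(\log^2 n)$.

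## I. Introduction

A large network can be identified from few experiments if each agent interacts with few others. Fattahi and Sojoudi [1] made this precise for linear systems that can be restarted. For scalar agents, and under incoherence and conditioning assumptions, their regularized estimator recovers the topology from $O(k_{\max}\log n)$ sample trajectories, where $k_{\max}$ is the largest degree. One agent with $n/2$ neighbors makes this bound linear in $n$, even if the network is a tree.

The estimator in [1] splits into one regression per agent. However, in mass-spring systems and undirected consensus networks, each coupling appears in the equations of both endpoints. It can be learned at one endpoint and subtracted at the other, although the subtraction passes on the estimation error. This raises a question: *how many trajectories does a reciprocal network need?*

Without noise, the answer is largely known. Substitution of this kind is classical in sparse Hessian estimation [2], [3]. For a given sparsity pattern and exact matrix-vector products, Musco and Ramesh [4] showed that the degeneracy of the pattern governs the number of products, improving on the row-degree bound of [5]. The closest work with an unknown pattern is by Li, Werner and Low [6], who recover symmetric matrices with a limited number of high-degree nodes. They also consider noise, but their matching bounds concern noiseless measurements of random graphs. For Ising models, Tandon and Ravikumar [7] learn each edge from its endpoint of smaller degree, which does not help when two hubs are adjacent.

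In this work, we answer the question for every graph and noise level. The answer is a parameter $\rho$ that measures how errors accumulate along chains of substitutions. We prove that $\rho$ two-step trajectories are necessary and sufficient, up to logarithmic factors. The accumulation therefore affects every estimator. At constant signal-to-noise ratio, $\rho$ is at most of the order of the square root of the number of edges, and some trees attain this order.

We also show that adaptive inputs remove the accumulation without extra total power. For a single sparse regression, adaptive sensing improves the minimax error by at most a logarithmic factor [8]. Here it reduces the number of trajectories from $\sqrt n$ to $\log^2 n$.

The proofs borrow several ideas: refinement with fresh measurements [9], the shrinkage property of soft thresholding [10], concentration of sensing effort on a shrinking set [11], and testing between mixtures [12].

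**Notations:** The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm. The letters $c,C,C_0,C_1$ denote positive absolute constants. For a graph $G$ on $n\ge2$ vertices, $i\sim j$ denotes adjacency, $e(G)$ the number of edges, and $k_{\max}$ the maximum degree. The *degeneracy* $s$ is the largest minimum degree of a subgraph. We fix an ordering in which every vertex has at most $s$ later neighbors, and write $j\to i$ if $j\sim i$ and $j$ precedes $i$. The second largest entry of a vector $\tau$ is $\tau_{(2)}$.

## II. Problem Formulation

Consider the system
$$x[t+1]=Ax[t]+u[t]+w[t],\qquad x[0]=0,$$
where $A\in\mathbb R^{n\times n}$ is unknown and the disturbances are independent $N(0,\sigma^2I)$ vectors with $0<\sigma\le1$. We observe the states and inputs of $d$ trajectories with horizon $T\ge2$. Inputs are called *white* if they are independent $N(0,I)$ vectors. The *topology* of $A$ is the graph of its nonzero off-diagonal entries.

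**Assumption 1.** The matrix $A$ is symmetric. Its entries have magnitude at most $t_{\max}$, and its nonzero off-diagonal entries have magnitude at least $t_{\min}$.

Define the signal-to-noise ratio $\mu=t_{\min}/\sigma$. The system may be stable or unstable. Each trajectory provides
$$z=u[T-2],\qquad x=x[T-1],\qquad y=x[T]-u[T-1]=Ax+w[T-1].$$
Let $\Lambda$ be the largest eigenvalue of the covariance of $x$. For $T=2$ and white inputs, $\Lambda=1+\sigma^2\le2$.

To measure the difficulty of an individual graph $G$, let $\mathcal C(G)$ consist of the matrices that satisfy Assumption 1 with $t_{\max}=3t_{\min}$ and whose topology differs from $G$ in at most one pair. Let $d^*(G)$ be the least $d$ for which some estimator recovers the topology of every $A\in\mathcal C(G)$ with probability greater than $2/3$, using white inputs and $T=2$. This estimator is allowed to know $G$.

## III. Main Results

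**Definition 1.** For $D\ge1$, a vector $\tau\in[1,\infty)^n$ is a *$D$-profile* of $G$ if
$$\tau_i\ \ge\ 1+\frac1D\sum_{j\sim i}\min\{\tau_i,\tau_j\}\qquad\text{for all }i.\tag{1}$$
Define
$$\rho(G,\mu)=\inf\{D\ge1:\ G\text{ has a }D\text{-profile with }\tau_{(2)}\le\mu^2D\}.$$

Every $D>\rho(G,\mu)$ admits such a profile. One can think of $\sigma^2\tau_i$ as the effective noise variance at agent $i$. With $D$ samples, a coupling is learned at its quieter endpoint with error variance $\sigma^2\min\{\tau_i,\tau_j\}/D$. That error then adds to the noise at both endpoints.

The estimator follows this interpretation. Fix $\delta\in(0,1/2)$, split the trajectories into $R$ batches of size $d_0=\lfloor d/R\rfloor$, and put
$$\epsilon=C_0\log(nR/\delta)/d_0,\qquad L=R\log(nR/\delta).$$
Within a batch, $z\sim N(0,\operatorname{diag}(p))$, where $p_j=1$ for white inputs. Start with $\hat A=0$ and perform the following *round* on each batch.

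1. Compute the residuals $r=y-\hat Ax$. Let $\hat\nu_i$ and $Z_{ij}$ be the batch averages of $r_i^2$ and $r_iz_j/p_j$. Put $\lambda_{ij}=\sqrt{\epsilon\hat\nu_i/(8p_j)}$.
2. Label each unordered pair, including $i=j$, so that $\lambda_{ij}\le\lambda_{ji}$. Add $\operatorname{sign}(Z_{ij})(|Z_{ij}|-\lambda_{ij})_+$ to the common value $\hat A_{ij}=\hat A_{ji}$.

The total cost is $O(n^2d)$ operations.

**Theorem 1 (sufficiency).** Let the inputs be white, $T\ge2$, and $R\ge2+\log_4(1+\Lambda nt_{\max}^2/\sigma^2)$. Suppose that the topology of $A$ has at most one edge outside $G$. Each of the following holds with probability at least $1-\delta$.

1. If $\tau$ is a $D$-profile of $G$ and $d\ge C\Lambda DL$, then $\hat A$ has no false positives and
$$|\hat A_{ij}-A_{ij}|\le C\sigma\sqrt{\min\{\tau_i,\tau_j\}\,L/d}\qquad\text{for all }i,j.$$
2. If $d\ge C\Lambda\rho(G,\mu)L$, then $\hat A$ and $A$ have the same topology.

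**Theorem 2 (necessity).** Let the inputs be white and $T=2$. If $d+\log n\le c\rho(G,\mu)$, then every estimator fails with probability at least $1/3$ on some $A\in\mathcal C(G)$.

Together, these theorems give, for every graph,
$$c\,\rho(G,\mu)-\log n\ \le\ d^*(G)\ \le\ C\rho(G,\mu)\log^2(n+n\mu).$$

To evaluate $\rho$, we use the following observation. For $D\ge\max\{s,1\}$ and $\theta\in[1,\infty)^n$,
$$\theta_i\ge1+\frac1D\sum_{j\to i}\min\{\theta_i,\theta_j\}\ \text{ for all }i\quad\Longrightarrow\quad 2\theta\text{ is a }2D\text{-profile}.\tag{2}$$
Indeed, the later neighbors of $i$ add at most $s\theta_i/D\le\theta_i$ to the right-hand side.

**Corollary 1.** Every graph satisfies $\max\{s,\mu^{-2}\}\le\rho\le2\max\{1,k_{\max},\mu^{-2}\}$, and
$$\rho\le\max\Big\{1,\ \sqrt{8e(G)},\ \sqrt{8k_{\max}}/\mu,\ 4/\mu^2\Big\}.\tag{3}$$

*Proof.* By (1), a vertex with the smallest $\tau_i$ in a subgraph has fewer than $D$ neighbors in it. Hence $\rho\ge s$, and $\tau\ge1$ gives $\rho\ge\mu^{-2}$. The profile $\tau\equiv2$ gives the first upper bound.

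Now let $D$ be the right-hand side of (3). At most $4e(G)/D\le D/2$ vertices have degree above $D/2$. Assign them the value $2+4k_{\max}/D$, and assign $2$ to the others. This vector satisfies (1) and is bounded by $\mu^2D$. ∎

For sparse graphs, the worst case has an exact exponent.

**Corollary 2.** Fix $s\ge1$, $\alpha\in(0,1]$ and $\beta\in[0,1)$, and let $\mu^2=n^\beta$. The maximum of $\rho$ over graphs with degeneracy at most $s$ and $k_{\max}\le n^\alpha$ is $\Theta(n^\psi)$, where
$$\psi=\max_{\ell=1,2,\dots}\ \frac{\min\{\ell\alpha,1\}-\beta}{\ell+1}>0.$$
Trees attain this order. If instead $\mu^2\ge n$, then $\rho\le4s$.

*Proof.* Let $P_\ell(i)$ count the directed paths of length $\ell$ that end at $i$. Then $P_\ell(i)\le\min\{k_{\max}^\ell,ns^\ell\}$, and $\theta_i=\sum_{\ell\ge0}P_\ell(i)D^{-\ell}$ satisfies the hypothesis of (2). For $D=2sn^\psi$, the term with index $\ell$ is at most $2^{-\ell}\mu^2n^\psi$. Thus $\theta\le\mu^2D$ and $\rho\le2D$. For $D=2s$ we have $\theta\le2n$, which proves the last claim.

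For the lower bound, take a maximizing $\ell$ and put $q=\lfloor n^{\min\{\alpha,1/\ell\}}/5\rfloor$. Join the roots of two complete $q$-ary trees of depth $\ell$, and attach the unused vertices as a path at a leaf. Consider a $D$-profile with $D\le q$. If all children of $i$ have value at least $\gamma$, then $\tau_i\ge1+(q/D)\min\{\tau_i,\gamma\}$, which forces $\tau_i\ge q\gamma/D$. Both roots therefore have value at least $(q/D)^\ell$. Hence
$$\rho\ge\min\{q,(q^\ell/\mu^2)^{1/(\ell+1)}\}=\Omega(n^\psi).\qquad∎$$

For $\beta=0$, the exponent alternates between rising and flat pieces. For example, it equals $1/3$ for $\alpha\in[1/2,2/3]$ and $\alpha/2$ for $\alpha\in[2/3,1]$.

Over longer horizons a hub amplifies its own state, which can make its couplings easier to see. The next theorem shows that no fixed horizon restores a logarithmic rate.

**Theorem 3 (longer horizons).** Fix $T\ge2$, $\sigma$ and $t_{\min}$, and let the inputs be white. If $d=o(n^{1/(6T-10)})$, then every estimator based on the complete trajectories fails with probability at least $1/2-o(1)$ on some forest with weights in $[t_{\min},3t_{\min}]$.

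Finally, we allow any input whose total power is at most that of a white input.

**Theorem 4 (input design).** Let $T=2$ and require $\mathbb E\|u[t]\|^2\le n$ in every trajectory.

1. Suppose that all inputs are drawn in advance, from any joint distribution. If $\mu\ge1$ and $1\le d\le c\sqrt n/\mu$, then every estimator fails with probability at least $1/3$ on some forest with weights in $[t_{\min},3t_{\min}]$.
2. There is an adaptive choice of the powers $p$, using $R=O(\log(n+nt_{\max}/\sigma))$ rounds, with the following property. If the topology has degeneracy $s$ and $d\ge C(s+1)L$, then with probability at least $1-\delta$ there are no false positives and
$$\max_{i,j}|\hat A_{ij}-A_{ij}|\le C\sigma\sqrt{L/d}.$$
In particular, $d\ge C(s+1+\mu^{-2})L$ suffices for exact recovery.

## IV. Proofs

We begin with three lemmas. Write $E=A-\hat A$ and $\nu_i=\mathbb E r_i^2$ at the start of a round, conditionally on the earlier batches. A superscript $+$ denotes values after the round.

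**Lemma 1 (one round).** If $C_0$ is large enough and $\epsilon\le1$, then with conditional probability at least $1-\delta/R$, for all $i,j$,
$$\frac{\nu_i}2\le\hat\nu_i\le2\nu_i,\qquad (E_{ij}^+)^2\le\min\Big\{E_{ij}^2,\ \frac{\epsilon\nu_i}{p_j},\ \frac{\epsilon\nu_j}{p_i}\Big\}.$$

*Proof.* Since $x-z$ and $w[T-1]$ are independent of $z$, we have $\mathbb EZ_{ij}=E_{ij}$. The variables $r_i^2/\nu_i$ and $r_iz_j/\sqrt{\nu_ip_j}$ are products of two standard Gaussians, and hence sub-exponential. Bernstein's inequality and a union bound give the first claim, together with
$$|Z_{ij}-E_{ij}|\le\sqrt{\epsilon\nu_i/(16p_j)}\le\lambda_{ij}.$$
The increment is the point of $[Z_{ij}-\lambda_{ij},Z_{ij}+\lambda_{ij}]$ nearest to zero. It therefore lies between $0$ and $E_{ij}$, and within $2\lambda_{ij}$ of $E_{ij}$. Finally, $4\lambda_{ij}^2\le\epsilon\nu_i/p_j$, and the round uses the smaller of $\lambda_{ij}$ and $\lambda_{ji}$. ∎

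On these events no error ever grows, so zero entries of $A$ stay zero in $\hat A$.

**Lemma 2.** Let $X_j\in\mathbb R^m$ be jointly Gaussian and centered. Suppose that, for every unit vector $a$, the covariance of $(a^\top X_j)_j$ has trace at most $\omega$ and norm at most $\bar v$. Put $N=m+\log n$ and $M=\sum_jX_jX_j^\top$. With probability at least $1-1/(100n^2)$,
$$\|M-\mathbb EM\|\le C\big(\sqrt{\omega\bar vN}+\bar vN\big).$$

*Proof.* The variable $a^\top Ma$ is a weighted sum of independent $\chi^2_1$ variables. The weights are at most $\bar v$ and their squares sum to at most $\omega\bar v$. By [13, Lemma 1], it deviates from its mean by more than $2\sqrt{\omega\bar v\eta}+2\bar v\eta$ with probability at most $2e^{-\eta}$. Take $\eta=CN$ and a union bound over a $1/4$-net of size $9^m$. ∎

For $T=2$, stack the samples as $Y=XA+W$, and denote the columns of $X$ by $X_i\in\mathbb R^d$. For non-adaptive inputs, the law of $X$ does not depend on $A$, and the inputs carry no further information about $A$.

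Let $\{g,h\}$ be a pair that is not an edge of a graph $H$. A *mask* is a symmetric matrix $F$ with $F_{gh}=1$ whose other nonzero entries lie on edges of $H$. Its *cost* is
$$Q=\sum_{\{i,j\}\in H}F_{ij}^2+\mu^2\|XF\|_F^2.$$

**Lemma 3 (masking).** Suppose that a mask with $Q\le1/100$ exists with probability at least $0.9$. Then every test between $A_{gh}=0$ and $A_{gh}=t_{\min}$ errs with probability at least $1/3$ under one of the hypotheses, for some weights in $[t_{\min},3t_{\min}]$ on $H$. The triple $(H,g,h)$ may be random and revealed to the test.

*Proof.* Put $A_{ij}=t_{\min}(2+\xi_{ij})$ on $H$, where the $\xi_{ij}$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Set all remaining entries except $A_{gh}=A_{hg}$ to zero, and condition on $X$ and $(H,g,h)$. Adding $t_{\min}F$ to $A$ and subtracting $t_{\min}XF$ from $W$ switches the hypothesis and leaves $Y$ unchanged. Hence the total variation distance between the two laws of $Y$ is at most that between $(\xi,W/\sigma)$ and its translate by $(F|_H,-\mu XF)$.

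Both one-dimensional densities $f$ satisfy
$$\int\big(\sqrt{f(\cdot+a)}-\sqrt f\big)^2\le a^2\int\big((\sqrt f)'\big)^2\le\pi^2a^2/4.$$
Squared Hellinger distance is subadditive over products, so the conditional total variation distance is at most $\frac\pi2\sqrt Q$. The unconditional distance is at most $0.1+\pi/20<1/3$. The average error of any test thus exceeds $1/3$. ∎

### A. Proof of Theorem 1

Work on the event that Lemma 1 holds in every round. The assumption on $d$ gives $\epsilon\le1/(12\Lambda D)$. Suppose that $\nu\le M\sigma^2\tau$ entrywise. Row $i$ of $E$ is supported on the neighbors of $i$ in $G$, the diagonal, and at most one more entry. By Lemma 1 and (1),
$$\nu_i^+\le\sigma^2+\Lambda\epsilon M\sigma^2\Big(\sum_{j\sim i}\min\{\tau_i,\tau_j\}+2\tau_i\Big)\le\Big(1+\frac M4\Big)\sigma^2\tau_i.$$
Initially we may take $M=1+\Lambda nt_{\max}^2/\sigma^2$. After $R-1$ rounds we may take $M=2$. The last round then gives
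$$(\hat A_{ij}-A_{ij})^2\le2\epsilon\sigma^2\min\{\tau_i,\tau_j\},$$
which proves the first statement.

For the second, take $D=2\rho$ and a profile with $\tau_{(2)}\le\mu^2D$. Every off-diagonal squared error is at most $t_{\min}^2/6$, so there are no false negatives either. ∎

### B. Proof of Theorem 2

Put $N=d+\log n$, let $K$ be a large absolute constant, and take $c=1/(3K^2)$. By Lemma 3, it suffices to find a pair $\{g,h\}$ that has a cheap mask, where $H$ is $G$ with that pair removed.

**Case 1: $s>KN$.** Some subgraph has $m$ vertices and at least $sm/2$ edges. On weight vectors supported on these edges, the map $F\mapsto XF$ has rank at most $dm$. Let $P$ be the orthogonal projector onto its kernel. Then $\sum_e(1-P_{ee})\le dm$, so some fixed edge $e$ has $\mathbb E(1-P_{ee})\le2/K$.

Column $e$ of $P$, divided by $P_{ee}$, is a mask for $e$ with cost $1/P_{ee}-1$. By Markov's inequality, this is at most $1/100$ with probability at least $0.9$.

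**Case 2: $s\le KN$.** Put $D=K^2N$, so that $s\le D$ and $2D<\rho$.

*Step 1: choosing the pair.* Following the vertex ordering, choose $\theta_i\ge1$ with
$$\theta_i=1+\frac1D\sum_{j\to i}\min\{\theta_i,\theta_j\}.$$
A solution exists because the right-hand side is continuous, bounded and at least $1$. By (2), $2\theta$ is a $2D$-profile. Since $2D<\rho$, there are two vertices $g,h$ with $\theta_g,\theta_h>\mu^2D$. Define
$$\phi_i=\min\{\theta_i,\mu^2D\},\qquad v_{ij}=\min\{\phi_i,\phi_j\}/D\le\mu^2.$$
We have $\min\{\phi_i,\phi_j\}\ge(\phi_i/\theta_i)\min\{\theta_i,\theta_j\}$, and hence $1+\sum_{j\to i}v_{ij}\ge\phi_i$.

From now on, arrows refer to $H$. Removing $\{g,h\}$ deletes at most one term, of size at most $\phi_i/D$. Therefore
$$1+\sum_{j\to i}v_{ij}\ge\frac{\phi_i}2,\qquad\sum_{j:\,i\to j}v_{ij}\le\frac{\phi_i}K,\qquad Nv_{ij}\le\frac{\phi_i}{K^2}.\tag{4}$$

*Step 2: concentration.* The columns $X_j$ are independent $N(0,(1+\sigma^2)I)$ vectors. For nonnegative weights with sum $V$ and maximum $\bar v$, Lemma 2 gives
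$$(V/2-C_1\bar vN)I\preceq\sum_jv_jX_jX_j^\top\preceq(3V+C_1\bar vN)I.$$
By (4) and a union bound, for large $K$ the following hold for all $i$ with probability at least $0.9$:
$$S_i:=I+\sum_{j\to i}v_{ij}X_jX_j^\top\succeq\frac{\phi_i}8I,\qquad\sum_{j:\,i\to j}v_{ij}X_jX_j^\top\preceq\frac{\phi_i}{32}I,\qquad\|X_i\|^2\le CN.\tag{5}$$

*Step 3: constructing the mask.* Set $F_{gh}=1$. Let $a_g=X_h$, $a_h=X_g$, and $a_i=0$ otherwise. Process the vertices from last to first. At vertex $i$, put
$$b_i=a_i+\sum_{j:\,i\to j}F_{ij}X_j,\qquad F_{ij}=F_{ji}=-v_{ij}X_j^\top S_i^{-1}b_i\quad\text{for }j\to i.$$
Column $i$ of $XF$ equals $b_i-(S_i-I)S_i^{-1}b_i=S_i^{-1}b_i$. By (5),
$$\|S_i^{-1}b_i\|^2+\sum_{j\to i}\frac{F_{ij}^2}{v_{ij}}=b_i^\top S_i^{-1}b_i\le\frac{8\|b_i\|^2}{\phi_i}\le\frac{16\|a_i\|^2}{\phi_i}+\frac12\sum_{j:\,i\to j}\frac{F_{ij}^2}{v_{ij}}.$$
Sum over $i$. Each edge of $H$ appears once on each side, so
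$$\|XF\|_F^2+\sum_{\{i,j\}\in H}\frac{F_{ij}^2}{v_{ij}}\le\frac{32(\|X_g\|^2+\|X_h\|^2)}{\mu^2D}.$$
Since $v_{ij}\le\mu^2$, we obtain $Q\le CN/D=C/K^2\le1/100$. ∎

### C. Proof of Theorem 3

In this proof, implied constants may depend on $T,\sigma,t_{\min}$. Let $H$ consist of two complete $q$-ary trees of depth $3T-5$ with roots $g,h$, where $q=\lfloor n^{1/(3T-5)}/5\rfloor$. The other vertices are isolated. Then $N=d+\log n=o(\sqrt q)$.

Give the edges independent weights $t_{\min}(2+\xi_{ij})$ with $\xi_{ij}\sim N(0,1/\log^2n)$. With probability $1-o(1)$, all weights lie in $[t_{\min},3t_{\min}]$. We again test $A_{gh}=0$ against $A_{gh}=t_{\min}$. Now $X$ stacks the states at times $1,\dots,T-1$, and $Y=XA+W$ stacks the corresponding responses.

*Step 1: the likelihood ratio.* Integrating out $\xi$ gives the same likelihood as if $X$ were fixed. It is a Gaussian density for $Y$, with a covariance $M$ common to both hypotheses and means that differ by a vector $\Delta$. Factor this density over time steps. Each factor involves only rows of $X$ that have already been observed, so it is the true conditional density.

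Under the first hypothesis, the log-likelihood ratio is therefore $\mathcal M-J/2$. Here $\mathcal M$ is a sum of conditionally centered Gaussian increments whose conditional variances add up to
$$J=\Delta^\top M^{-1}\Delta=\min_{\text{masks }F}\Big\{\log^2n\sum_{\{i,j\}\in H}F_{ij}^2+\mu^2\|XF\|_F^2\Big\}.$$
The last equality is the ridge identity $\Delta^\top(\sigma^2I+BB^\top)^{-1}\Delta=\min_f\{\|f\|^2+\sigma^{-2}\|\Delta+Bf\|^2\}$. The exponential martingale bound gives $\mathbb P(|\mathcal M|\ge a,\ J\le\eta)\le2e^{-a^2/(2\eta)}$. Thus the total variation distance tends to zero if $J\to0$ in probability under the first hypothesis.

*Step 2: concentration.* Condition on weights in $[t_{\min},3t_{\min}]$, so that $\|A\|\le6t_{\min}\sqrt q$. Put $\tilde x[t]=q^{-(t-1)/2}x[t]$ and define $\tilde X$ accordingly. The covariance of $(\tilde x[1],\dots,\tilde x[T-1])$ has norm $O(1)$.

Fix a vertex $i$ of depth less than $2T-3$. For each child $j$ and each $1\le t\le T-1$, consider
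$$\sum_a(A^{t-1})_{ja}\,(u_a[0]+w_a[0]),$$
summed over the $q^{t-1}$ descendants $a$ at distance $t-1$ from $j$. Let $\gamma_{j,t}$ be this variable scaled to unit variance. These variables are independent, because their index sets are disjoint.

The covariance of $\tilde x_{j'}[t']$ with $\gamma_{j,t}$ vanishes if $t'<t$, or if $t'=t$ and $j'\ne j$. It is at least $t_{\min}^{t-1}$ if $(j',t')=(j,t)$. The matrix $\Gamma$ of these covariances is thus block triangular, with $T-1$ diagonal blocks that have bounded inverses. Since $\|\Gamma\|=O(1)$, we get $\|\Gamma^{-1}\|=O(1)$.

The covariance of $(\tilde x_j[t])_{j,t}$ dominates $\Gamma\Gamma^\top$, so all its eigenvalues are $\Theta(1)$. By Lemma 2, with probability $1-o(1)$, all columns of $\tilde X$ have squared norm $O(N)$, and for all such $i$,
$$S_i:=\sum_{j\text{ child of }i}\tilde X_j\tilde X_j^\top\succeq\Omega(q)I.$$

*Step 3: constructing the mask.* Start with $b_g=\tilde X_h$ and $b_h=\tilde X_g$. Working downward, for each vertex $i$ of depth less than $2T-3$ and each child $j$, put
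$$F_{ij}=-\tilde X_j^\top S_i^{-1}b_i,\qquad b_j=F_{ij}\tilde X_i.$$
Then column $i$ of $\tilde XF$ vanishes, and the new entries have squared sum $O(\|b_i\|^2/q)$. The sum of $\|b_i\|^2$ over a level therefore shrinks by a factor $O(N/q)$ per level. Only the columns at depth $2T-3$ remain. Undoing the scaling gives
$$\|XF\|_F^2=O\big(q^{T-2}N(N/q)^{2T-3}\big)=O\big((N^2/q)^{T-1}\big),\qquad\sum_{\{i,j\}\in H}F_{ij}^2=O(N/q).$$
Hence $J\to0$ in probability. ∎

### D. Proof of Theorem 4

*Statement 1.* Let $H$ consist of two stars with centers $g,h$ and $q=\lfloor(n-2)/2\rfloor$ leaves each, labeled uniformly at random. Let $S_g=\sum X_jX_j^\top$, summed over the leaves of $g$. It is almost surely invertible because $\sigma>0$ and $q\ge d$. Put $F_{gj}=-X_j^\top S_g^{-1}X_h$ for these leaves, and treat $h$ in the same way. Columns $g$ and $h$ of $XF$ vanish. With $\ell_g=X_h^\top S_g^{-1}X_h$ and $\ell_h=X_g^\top S_h^{-1}X_g$,
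$$Q=\ell_g(1+\mu^2\|X_g\|^2)+\ell_h(1+\mu^2\|X_h\|^2).$$

The ratio $\ell_g/(1+\ell_g)$ is the leverage score of $X_h$ among $q+1$ exchangeable vectors, so its mean is $d/(q+1)$. The power constraint and the random labeling give $\mathbb E\|X_g\|^2\le2d$. The same facts hold for $h$. By Markov's inequality, $Q\le C\mu^2d^2/n\le1/100$ with probability at least $0.9$, provided that $c$ is small. Lemma 3 completes the argument.

*Statement 2.* For a nonempty set $U$ of agents, use the powers
$$p_i=\frac12+\frac n{2|U|}\mathbf 1\{i\in U\},$$
which sum to $n$. The procedure has three phases.

1. Run $\lceil C\log(n+nt_{\max}/\sigma)\rceil$ rounds with all agents in $U$.
2. After each further round, keep in $U$ only the $\lfloor|U|/2\rfloor$ agents with the largest $\hat\nu_i$. Stop when $U$ is empty.
3. Run one round with white inputs.

Work on the events of Lemma 1. The assumption on $d$ gives $(2s+1)\epsilon\le1/100$. Define $\Phi=\sum_{i,j}p_ip_jE_{ij}^2$. Since $\nu_i=\sigma^2+\sum_j(p_j+\sigma^2)E_{ij}^2$ and $p_j+\sigma^2\le3p_j$,
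$$\sum_ip_i\nu_i\le\sigma^2n+3\Phi.\tag{6}$$
Lemma 1 gives $p_ip_j(E^+_{ij})^2\le\epsilon\min\{p_i\nu_i,p_j\nu_j\}$. Charge each edge to its earlier endpoint. Before the powers change, this yields
$$\Phi^+\le(2s+1)\epsilon\sum_ip_i\nu_i\le(\sigma^2n+3\Phi)/100.$$
Initially $\Phi\le n^2t_{\max}^2$, so the first phase ends with $\Phi\le\sigma^2n$. Shrinking $U$ multiplies each power by at most $3$, and hence $\Phi$ by at most $9$. Therefore $\Phi\le\sigma^2n$ holds throughout the second phase.

By (6), the average of $\nu_i$ over $U$ is then at most $8\sigma^2$, and that of $\hat\nu_i$ is at most $16\sigma^2$. A discarded agent has $\hat\nu_i\le32\sigma^2$, and so
$$\sum_jE_{ij}^2\le2\nu_i\le128\sigma^2.$$
This bound persists because errors never grow. Every agent is eventually discarded, so the final round has $\nu_i\le257\sigma^2$ for all $i$. It leaves every squared error at most $257\epsilon\sigma^2=O(\sigma^2L/d)$. ∎

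## V. Case Studies

The following cases are evaluated analytically. No simulations are reported.

### A. Case Study 1: Hierarchical Networks

Let $\mu=1$ and $T=2$. The table omits constants and logarithmic factors. The white-input column is both necessary and sufficient.

| Topology | Bound of [1] | White inputs | Adaptive inputs |
|---|---|---|---|
| One star | $n$ | $1$ | $1$ |
| Two equal stars with joined centers | $n$ | $\sqrt n$ | $1$ |
| Two equal complete trees of depth $\ell$ with joined roots | $n^{1/\ell}$ | $n^{1/(\ell+1)}$ | $1$ |

For one star, the values $2$ at the leaves and $n$ at the center form a $2$-profile. The other rows follow from Corollary 2 and its proof. A single hub thus costs nothing, and the difficulty lies in deciding whether two hubs are adjacent.

### B. Case Study 2: Mass-Spring Systems

Consider unit masses joined by an arbitrary graph of springs and discretized by the forward Euler method, as in [1]. With white forces and isotropic disturbances, the positions at time $2$ are isotropic Gaussian and do not depend on the springs. After the known force is subtracted, the next velocity increment is a symmetric matrix times these positions, plus independent noise. The proof of Theorem 1 applies with both $x$ and $z$ equal to the standardized positions. At $T=3$ and constant signal-to-noise ratio, Corollary 1 shows that $O(\sqrt{e(G)}\log^2n)$ trajectories identify every spring.

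## VI. Conclusion

For reciprocal networks, the maximum degree in the sample complexity can be replaced by $\rho(G,\mu)$. With white inputs and two-step trajectories, this is optimal for every graph up to logarithmic factors. Adaptive inputs reduce the graph dependence to the degeneracy.

The results assume a known input matrix, and the lower bounds do not impose the row-sum constraint of a Laplacian. We do not claim that the exponent in Theorem 3 is sharp for $T\ge3$.
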